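# The strong CHIP characterization of Lagrange multipliers by primal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a continuous convex function $f:X\to\mathbb R$ over the points $x$ of a closed convex set $C$ with $-g(x)\in S$. Here $X$ and $Y$ are Banach spaces, $S\subset Y$ is a closed convex cone, and $g:X\to Y$ is continuous and $S$-convex. Jeyakumar proved that the strong conical hull intersection property (CHIP) holds exactly when an asymptotic multiplier rule is valid for all such $f$, and that a sharpened strong CHIP corresponds in the same way to the exact rule. We give a short proof of both statements that uses the Hahn–Banach separation theorem twice and no other theorem. The asymptotic multipliers are obtained by separating one polytope from the epigraph of $g$. This replaces the conjugate calculus and weak\* separation behind the original proof. For affine $g$ and a polyhedral cone $S\subset\mathbb R^m$, we also recover the equivalence of the strong CHIP with strong duality for all $f$ whose constrained minimum is attained.

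**Key words.** Strong conical hull intersection property – Lagrange multipliers – separation theorem – cone-convex programming – strong duality

## 1. Introduction

We study the problem

$$(P_f)\qquad \min\{f(x)\mid x\in C,\ -g(x)\in S\}.$$

Throughout, $X$ and $Y$ are real Banach spaces, $C\subset X$ is closed and convex, and $S\subset Y$ is a closed convex cone whose interior may be empty. The map $g:X\to Y$ is continuous and $S$-convex, and $f:X\to\mathbb R$ is continuous and convex. We write $D:=g^{-1}(-S)$ and $K:=C\cap D$.

The main theorem of Jeyakumar [7, Theorem 3.3] identifies the weakest constraint qualifications for this problem. An asymptotic multiplier rule holds at every minimizer of every $f$ if and only if $\{C,D\}$ has the strong CHIP. The exact rule holds if and only if the pair has the sharpened strong CHIP. The deduction in [7] is brief because it rests on two imported facts. One is the textbook optimality condition of Pshenichnyi and Rockafellar. The other is a description of the normal cone of $D$ by weak\* limits of multipliers, drawn from the formula

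$$\operatorname{Epi}\sigma_D=\operatorname{cl}\bigcup_{\lambda\in S^+}\operatorname{Epi}(\lambda g)^* \tag{1.1}$$

for the support function of a non-empty $D$ (see [8]). Every proof must establish both facts, since the theorem reduces to the first when $g=0$ and to the second when $C=X$. The second is where the difficulty lies.

The usual derivation of (1.1) has four steps. One checks that the union is a convex cone, describes $D$ through $S^+$ by the bipolar theorem, and recovers each $\lambda g$ from its affine minorants. One then separates in $X^*\times\mathbb R$ with the weak\* topology, or invokes a conjugation formula that contains this separation.

We replace all four steps by a single separation in $X\times Y$. If $u\neq0$ is normal to $D$ at $x$, the hyperplane $\{u=u(x)+\varepsilon\}$ misses $D$. A polytope in this hyperplane, placed at height zero, can therefore be strictly separated from the epigraph of $g$. The $Y$-component of the separating functional is the multiplier, and the vertices of the polytope force the $X$-component to be close to $u$. No conjugate calculus, subdifferential calculus, bipolar theorem or separation in a dual space is needed, and neither is the convexity of the union in (1.1).

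The strong CHIP is due to Deutsch, Li and Ward [4]. Characterizations like those of [7] have since been obtained for more general convex systems [2, 5, 9]. Sequential multiplier rules appear in [8, 12]. For normal cones to convex sublevel sets, Hantoute and Svensson [6] use a compactness argument followed by the sum rule for approximate subdifferentials; see [3] for recent work on suprema. Our contribution is the proof of Proposition 3.1, which we have not found in the literature. Its final estimate is related to Phelps's observation [10] that a functional which is small on the kernel of $u$ is nearly a multiple of $u$. The theorems themselves, and the device of testing with linear objectives, are Jeyakumar's. Lemmas 2.1 and 4.1 are classical and are proved here for completeness.

Section 2 fixes the notation and proves the classical optimality condition. Section 3 contains the polytope argument and the main theorem. Section 4 treats strong duality for partially finite programs.

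## 2. Preliminaries

For a non-empty set $W\subset X$, let $W^o:=\{u\in X^*\mid u\le0\text{ on }W\}$. Thus $(W-x)^o$ is the normal cone of a convex set $W$ at $x\in W$. Let $S^+:=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }S\}$, and write $\lambda g$ for $\lambda\circ g$. The subdifferential of a convex function $h$ at $x$ is

$$\partial h(x):=\{p\in X^*\mid p(y-x)\le h(y)-h(x)\ \ \forall y\in X\}.$$

The $S$-convexity of $g$ means that $\alpha g(y)+(1-\alpha)g(z)-g(\alpha y+(1-\alpha)z)\in S$ for all $y,z\in X$ and $\alpha\in[0,1]$. Hence the epigraph

$$G:=\{(y,w)\in X\times Y\mid w-g(y)\in S\}$$

is convex. It is closed because $g$ is continuous and $S$ is closed. Note that $(y,0)\in G$ if and only if $y\in D$.

We denote the union in (1.1) by $M$. Written out,

$$M=\{(v,r)\in X^*\times\mathbb R\mid \exists\lambda\in S^+\ \ \forall y\in X:\ v(y)-\lambda g(y)\le r\}.$$

A pair $(u,\rho)$ belongs to the weak\* closure $\operatorname{cl}M$ if, for every finite $F\subset X$ and every $\varepsilon>0$, some $(v,r)\in M$ satisfies $|v-u|<\varepsilon$ on $F$ and $|r-\rho|<\varepsilon$. Since $\lambda g\le0$ on $D$ for $\lambda\in S^+$, we have

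$$v(y)\le r\qquad\text{for all }(v,r)\in M,\ y\in D. \tag{2.1}$$

The only result we quote is the following [11, Theorem 3.4].

**Separation Theorem.** *Let $U$ and $V$ be disjoint non-empty convex subsets of a real Hausdorff locally convex space $E$.*

*(a) If $U$ is open, there is $\ell\in E^*$ with $\ell(a)<\ell(b)$ for all $a\in U$, $b\in V$.*

*(b) If $U$ is closed and $V$ is compact, there are $\ell\in E^*$ and $r\in\mathbb R$ with $\ell(a)\le r<\ell(b)$ for all $a\in U$, $b\in V$.*

Part (a) gives the Pshenichnyi–Rockafellar condition by the standard argument.

**Lemma 2.1.** *If $x\in K$ minimizes $(P_f)$, then there is $p\in\partial f(x)$ with $-p\in(K-x)^o$.*

*Proof.* The open convex set $U=\{(y,t)\mid t>f(y)-f(x)\}$ misses $K\times\{0\}$. By (a), there are $p\in X^*$ and $\beta\in\mathbb R$ with $p(y)-\beta t<p(k)$ for all $(y,t)\in U$ and $k\in K$. The choice $y=k=x$, $t=1$ shows that $\beta>0$, so we may take $\beta=1$. Letting $t\downarrow f(y)-f(x)$ gives

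$$p(y-k)\le f(y)-f(x)\qquad(y\in X,\ k\in K).$$

Setting $k=x$ gives $p\in\partial f(x)$, and setting $y=x$ gives $-p\in(K-x)^o$. ∎

## 3. Strong CHIP and Multiplier Rules

Following [7], for $x\in D$ we put

$$Ng(x)_o:=\{u\in X^*\mid (u,u(x))\in M\},\qquad Ng(x):=\{u\in X^*\mid (u,u(x))\in\operatorname{cl}M\}.$$

Thus $u\in Ng(x)_o$ means that, for some $\lambda\in S^+$,

$$u(y-x)\le\lambda g(y)\qquad(y\in X). \tag{3.1}$$

Taking $y=x$ and using $\lambda g(x)\le0$, we see that (3.1) is equivalent to the Kuhn–Tucker conditions $\lambda g(x)=0$ and $u\in\partial(\lambda g)(x)$.

**Definition 3.1.** *The pair $\{C,D\}$ has the strong CHIP at $x\in K$ if*

$$(K-x)^o=(C-x)^o+(D-x)^o,$$

*and the sharpened strong CHIP at $x$ if*

$$(K-x)^o=(C-x)^o+Ng(x)_o.$$

*When no point is named, the property is required at every $x\in K$.*

The next proof is the main step.

**Proposition 3.1.** *For every $x\in D$, $Ng(x)=(D-x)^o$.*

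*Proof.* Inequality (2.1) passes to $\operatorname{cl}M$, so $Ng(x)\subset(D-x)^o$.

Conversely, let $u\in(D-x)^o$. Since $(0,0)\in M$, we may assume $u\ne0$ and choose $e\in X$ with $u(e)=1$. Fix $\varepsilon>0$ and a finite set $F\subset X$ containing $x$. Let $T$ be the convex hull of the finitely many points

$$x+\varepsilon e\pm\big(y-u(y)e\big),\qquad y\in F. \tag{3.2}$$

On $T$ we have $u=u(x)+\varepsilon$, while on $D$ we have $u\le u(x)$. So the compact convex set $T\times\{0\}$ misses $G$. By (b), there are $v\in X^*$, $\lambda\in Y^*$ and $r\in\mathbb R$ such that

$$v(y)-\lambda\big(g(y)+s\big)\le r<v(t)\qquad(y\in X,\ s\in S,\ t\in T). \tag{3.3}$$

The left inequality shows that $\lambda$ is bounded below on the cone $S$, so $\lambda\in S^+$. With $s=0$ it shows that $(v,r)\in M$, and then $r-v(x)\ge0$ by (2.1). The right inequality, at the points (3.2), gives

$$\big(r-v(x)\big)+\big|v(y)-u(y)v(e)\big|<\varepsilon\,v(e)\qquad(y\in F). \tag{3.4}$$

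Hence $v(e)>0$, and after dividing $(v,\lambda,r)$ by $v(e)$ we may assume $v(e)=1$. Now (3.4) gives $|v-u|<\varepsilon$ on $F$. With $y=x$ it also gives $|r-u(x)|<\varepsilon$. Therefore $(u,u(x))\in\operatorname{cl}M$. ∎

We can now prove [7, Theorem 3.3], one feasible point at a time.

**Theorem 3.1.** *For each $x\in K$, the following are equivalent:*

*(1) $\{C,D\}$ has the sharpened strong CHIP (resp. the strong CHIP) at $x$.*

*(2) For every continuous convex $f:X\to\mathbb R$ such that $x$ minimizes $(P_f)$,*

$$0\in\partial f(x)+Ng(x)_o+(C-x)^o\qquad\big(\text{resp. }\ 0\in\partial f(x)+Ng(x)+(C-x)^o\big).$$

*Consequently, $\{C,D\}$ has the sharpened strong CHIP (resp. the strong CHIP) if and only if the corresponding inclusion holds for every such $f$ at every minimizer of $(P_f)$.*

*Proof.* Let $N:=Ng(x)_o+(C-x)^o$ (resp. $N:=Ng(x)+(C-x)^o$). By Proposition 3.1 and the inclusion $Ng(x)_o\subset Ng(x)$, in both cases $N\subset(K-x)^o$, and (1) says that $N=(K-x)^o$.

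[(1) ⟹ (2)]. Lemma 2.1 gives $p\in\partial f(x)$ with $-p\in(K-x)^o=N$.

[(2) ⟹ (1)]. If $u\in(K-x)^o$, then $x$ minimizes $(P_{-u})$. Since $\partial(-u)(x)=\{-u\}$, (2) gives $u\in N$. ∎

Either inclusion in (2) is also sufficient for $x\in K$ to be optimal. Indeed, if $p\in\partial f(x)$ and $-p\in N\subset(K-x)^o$, then $f(y)-f(x)\ge p(y-x)\ge0$ for all $y\in K$.

*Remark 3.1.* The construction also produces the limiting multipliers of [7, Theorem 3.2]. After normalization, put $\eta:=r-v(x)\in[0,\varepsilon)$. Then $v(y-x)\le\lambda g(y)+\eta$ for all $y$. It follows that $-\eta\le\lambda g(x)\le0$ and that $v$ is an $\eta$-subgradient of $\lambda g$ at $x$. As $F$ increases and $\varepsilon\downarrow0$, we obtain nets with $v\to u$ weak\*, $\eta\to0$ and $\lambda g(x)\to0$.

*Remark 3.2.* We used neither norms nor the closedness of $C$. Continuity and $S$-convexity of $g$ served only to make $G$ closed and convex. Theorem 3.1 therefore holds, with the same proof, in Hausdorff locally convex spaces whenever $C$ is convex and $G$ is closed and convex.

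## 4. Strong Duality for Partially Finite Programs

In this section $Y=\mathbb R^m$ and $g(y)=b-Ay$, where $A:X\to\mathbb R^m$ is continuous and linear with adjoint $A^T$, and $b\in\mathbb R^m$. The cone is polyhedral:

$$S=\{w\in\mathbb R^m\mid a_i^Tw\ge0,\ i=1,\dots,k\}.$$

Thus $D=A^{-1}(b+S)$. Let $\delta_C$ be the indicator function of $C$, and let $h^*(v):=\sup_y\{v(y)-h(y)\}$. The dual objective is

$$d_f(\lambda):=-(f+\delta_C)^*(A^T\lambda)+b^T\lambda=\inf_{y\in C}\{f(y)+\lambda g(y)\}.$$

Clearly $d_f(\lambda)\le f(x)$ for all $\lambda\in S^+$ and $x\in K$.

We need Farkas' lemma, which we prove by the induction of Bartl [1].

**Lemma 4.1.** *Let $u,\ell_1,\dots,\ell_n$ be linear functionals on a real vector space. If $u(z)\le0$ whenever $\ell_i(z)\le0$ for all $i$, then $u=\sum_i\mu_i\ell_i$ for some $\mu_i\ge0$.*

*Proof.* We use induction on $n$. If $n=0$, then $u=0$. If the hypothesis remains true without $\ell_n$, take $\mu_n=0$. Otherwise some $z$ satisfies $u(z)>0$ and $\ell_i(z)\le0$ for $i<n$, and necessarily $\ell_n(z)>0$. The induction hypothesis, applied in $\ker\ell_n$, gives $\mu_1,\dots,\mu_{n-1}\ge0$ such that $u-\sum_{i<n}\mu_i\ell_i$ vanishes on $\ker\ell_n$. This functional therefore equals $\mu_n\ell_n$ for some $\mu_n$, and evaluation at $z$ shows that $\mu_n>0$. ∎

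**Proposition 4.1.** *For $g$ and $S$ as in this section, $Ng(x)_o=(D-x)^o$ for every $x\in D$.*

*Proof.* The inclusion $\subset$ follows from (2.1). Let $u\in(D-x)^o$ and $I:=\{i\mid a_i^T(Ax-b)=0\}$. If $a_i^TAz\ge0$ for all $i\in I$, then $x+tz\in D$ for small $t>0$, so $u(z)\le0$. Lemma 4.1 gives $u=-A^T\lambda$, where $\lambda=\sum_{i\in I}\mu_ia_i\in S^+$. Since $\lambda^TAx=\lambda^Tb$, we have $u(y-x)=\lambda g(y)$ for all $y$. Thus (3.1) holds. ∎

The following is [7, Theorem 4.1]. There it is assumed that every $(P_f)$ has a minimizer; we instead quantify over those $f$ for which one exists.

**Theorem 4.1.** *For $g$ and $S$ as in this section, $\{C,A^{-1}(b+S)\}$ has the strong CHIP if and only if*

$$\min(P_f)=\max_{\lambda\in S^+}\big\{-(f+\delta_C)^*(A^T\lambda)+b^T\lambda\big\}$$

*for every continuous convex $f:X\to\mathbb R$ such that $(P_f)$ has a minimizer.*

*Proof.* Assume the strong CHIP, and let $x$ minimize $(P_f)$. By Lemma 2.1 and Proposition 4.1, there are $p\in\partial f(x)$, $u\in Ng(x)_o$ and $q\in(C-x)^o$ with $p+u+q=0$. With $\lambda$ as in (3.1),

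$$f(y)-f(x)+\lambda g(y)\ge(p+u)(y-x)=-q(y-x)\ge0\qquad(y\in C).$$

Hence $d_f(\lambda)\ge f(x)$, and the duality formula follows.

Conversely, assume the duality formula, and let $x\in K$ and $u\in(K-x)^o$. Since $x$ minimizes $(P_{-u})$, there is $\lambda\in S^+$ with $u(y-x)\le\lambda g(y)$ for all $y\in C$. Taking $y=x$ gives $\lambda g(x)=0$. So $v:=-A^T\lambda$ satisfies $v(y-x)=\lambda g(y)$ for all $y\in X$. It follows that $u-v\in(C-x)^o$ and $v\in(D-x)^o$. Thus $(K-x)^o\subset(C-x)^o+(D-x)^o$, and the reverse inclusion is immediate. ∎

## References

1. Bartl, D.: A very short algebraic proof of the Farkas Lemma. Math. Methods Oper. Res. **75**, 101–104 (2012)
2. Boţ, R.I., Grad, S.-M., Wanka, G.: On strong and total Lagrange duality for convex optimization problems. J. Math. Anal. Appl. **337**, 1315–1325 (2008)
3. Caro, S., Correa, R., Hantoute, A.: Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342 (2026)
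4. Deutsch, F., Li, W., Ward, J.D.: A dual approach to constrained interpolation from a convex subset of Hilbert space. J. Approx. Theory **90**, 385–414 (1997)
5. Fang, D.H., Li, C., Ng, K.F.: Constraint qualifications for optimality conditions and total Lagrange dualities in convex infinite programming. Nonlinear Anal. **73**, 1143–1159 (2010)
6. Hantoute, A., Svensson, A.: A general representation of δ-normal sets to sublevels of convex functions. arXiv:1710.10187 (2017)
7. Jeyakumar, V.: The strong conical hull intersection property for convex programming. Math. Program. **106**, 81–92 (2006)
8. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. **14**, 534–547 (2003)
9. Li, C., Ng, K.F., Pong, T.K.: Constraint qualifications for convex inequality systems with applications in constrained optimization. SIAM J. Optim. **19**, 163–187 (2008)
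10. Phelps, R.R.: A representation theorem for bounded convex sets. Proc. Amer. Math. Soc. **11**, 976–983 (1960)
11. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York, 1991
12. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
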